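# A sharp minimax threshold for quantile-regression-based clustering of geometrically mixing panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang and Zhu (2019) recover latent slope groups in a quantile panel with $N$ units and $T\gg(\log N)^2$ periods, assuming fixed slopes and β-mixing coefficients at most $C_1a^j$. We find the minimax panel length, including its constant, and allow the separation $\Delta$ between groups to shrink. We assume a known, fixed number of groups of comparable size, bounded covariates, Lipschitz error densities and nonsingular Jacobians. The rate $a$ and a bound $\sigma^2$ on the asymptotic variance of the unit-specific slope estimators are known. Put $s=2\sigma^2/\Delta^2$ and $D=\log_2(\log N)/\log(1/a)$. At a single quantile the threshold is $\Psi\log N$, where $\Psi=4s+D$ if $3D\le4s$ and $\Psi=4D/(3-\sqrt{1+4s/D})$ otherwise. When $T$ exceeds it by any fixed factor, a polynomial-time procedure recovers every membership with probability tending to one. When $T$ falls short by any fixed factor, every procedure fails in the minimax sense, provided $\Delta$ is bounded and the model class admits an asymmetric Laplace design.

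*JEL classification:* C13, C21, C23

*Keywords:* Exact recovery; Fixed effects; Mixing; Panel data; Quantile regression; Subgroup identification

## 1. Introduction

Grouped panel models let covariate effects differ between a few latent classes of units while pooling the data within each class. Inference usually treats the estimated classes as known, which is justified when all units are classified correctly with high probability. It is therefore natural to ask how many periods correct classification takes.

Zhang, Wang and Zhu (2019), hereafter ZWZ, studied a k-means-type estimator for quantile regression with grouped slopes, unit-specific intercepts and geometrically β-mixing data. Their Theorem 1 has three parts. The slopes are consistent if $T\gg\log N$. All memberships are recovered if $T\gg(\log N)^2$. If $T$ also obeys a polynomial upper bound in $N$, the estimator is equivalent to an oracle that knows the groups. The group slopes are held fixed throughout.

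In this paper we replace the recovery condition by a minimax threshold $\Psi\log N$ that covers fixed and shrinking separation. Under the regularity conditions of Section 3, we first give a procedure that reaches all three conclusions above the threshold. It uses known bounds on the mixing rate and the variance. We then prove a matching lower bound for bounded separation, using an asymmetric Laplace design. For fixed slopes the threshold is asymptotic to
$$\frac{2\,\log N\,\log_2(\log N)}{\log(1/a)},$$
whatever the separation, variance or quantile level. When $\Delta^{-2}$ is of order $\log\log N$, sampling noise and serial dependence interact. The threshold is then neither the larger nor the sum of their separate requirements. Finally, we show that for fixed slopes the ZWZ estimator itself attains the order $\log N\log\log N$, under its original assumptions.

Related work falls into three classes. The first gives sufficient conditions for recovering panel groups; see Lin and Ng (2012), Bonhomme and Manresa (2015), Su et al. (2016) and Liu et al. (2020). For the present model, Yu et al. (2024) obtain exact recovery under $\log N=o(T)$ with serially independent data and fixed separation. Our lower bound shows that this condition cannot be extended uniformly to geometrically mixing data. The second class treats quantile panels with a common slope and weakens the growth conditions for asymptotic normality; see Galvao et al. (2020), Arellano et al. (2026) and Chiang and Wu (2026). It concerns estimation once the groups are known. The third class gives sharp constants for Gaussian mixtures (Lu and Zhou, 2016; Ndaoud, 2022). The familiar requirement $8\sigma^2\Delta^{-2}\log N$ is one limiting case of our formula.

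The closest probabilistic work is Merlevède et al. (2009). Their Corollary 12 bounds large deviations of geometrically mixing averages by $\exp(-cT/\log T)$, and it drives our result for the ZWZ estimator. The idea of deleting gaps on dyadic scales is also theirs. The sharp threshold needs more: a bound for an entire profile of local deviations of unequal sizes (Lemma 1), and a stationary process that attains this bound (Lemma 3).

Section 2 describes the procedure and Section 3 states the results. Section 4 comments on computation, and Section 5 concludes. All proofs are in Appendix A.

## 2. Proposed method

### 2.1. Single quantile clustering

We observe $(y_{it},\boldsymbol x_{it})\in\mathbb R^{1+p}$ for $i\le N$ and $t\le T$. At a fixed level $\tau\in(0,1)$, the model of ZWZ is
$$Q_{y_{it}}(\tau\mid\boldsymbol x_{it})=\alpha_i^0+\boldsymbol x_{it}'\boldsymbol\beta^0_{g_i^0},\qquad g_i^0\in\{1,\dots,G\},\tag{1}$$
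with $G\ge2$ known. Write $B^0=\{\boldsymbol\beta_g^0\}$, $\boldsymbol\gamma^0=(g_i^0)$ and $\rho_\tau(u)=\{\tau-I(u<0)\}u$. The notation $\hat{\boldsymbol\gamma}\simeq\boldsymbol\gamma^0$ means that the two vectors define the same partition.

The procedure uses the constants $a$ and $\sigma$ of Assumptions 1 and 2 below, and a small tuning constant $\varepsilon>0$. Put
$$\lambda=\log(1/a),\qquad D=\frac{\log_2(\log N)}{\lambda},\qquad \mathcal L(u)=\min\Big\{\frac{u^2}{2\sigma^2+Du^2},\ \frac{4\log N}{T}\Big\}.\tag{2}$$
Ties are broken by fixed measurable rules.

**Stage 1.** For each unit, let $(\tilde\alpha_i,\tilde{\boldsymbol\beta}_i)$ minimize $\sum_t\rho_\tau(y_{it}-\alpha-\boldsymbol x_{it}'\mathbf b)$ over $\mathbb R^{1+p}$.

**Stage 2.** Put $r_N=(\log N)^{1/4}T^{-1/2}$, and call $i$ and $j$ neighbors if $\|\tilde{\boldsymbol\beta}_i-\tilde{\boldsymbol\beta}_j\|\le r_N$. For $g=1,\dots,G$, find the remaining unit $i$ with the most remaining neighbors. Set $\bar{\boldsymbol\beta}_g=\tilde{\boldsymbol\beta}_i$, and remove every unit whose estimate is within $2r_N$ of it. If no unit remains, set $\bar{\boldsymbol\beta}_g=\mathbf0$.

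**Stage 3.** Put $n=\lceil\varepsilon\log N\rceil$ and $L=\lfloor T/n\rfloor$. For $k\le n$, let $\tilde{\boldsymbol\beta}_{ik}$ be the Stage 1 slope computed from periods $(k-1)L+1,\dots,kL-\lceil\sqrt L\rceil$ only. Assign
$$\hat g_i=\operatorname*{argmin}_{g}\sum_{k=1}^n\mathcal L\big(\|\tilde{\boldsymbol\beta}_{ik}-\bar{\boldsymbol\beta}_g\|\big).\tag{3}$$

**Stage 4.** Compute $\hat B=\{\hat{\boldsymbol\beta}_g\}$ from
$$\hat{\boldsymbol\beta}_g=\operatorname*{argmin}_{\mathbf b}\sum_{i:\hat g_i=g}\sum_{t=1}^T\rho_\tau(y_{it}-\tilde\alpha_i-\boldsymbol x_{it}'\mathbf b).\tag{4}$$

Stages 1 and 4 are those of ZWZ, without their restriction to compact parameter sets. The oracle estimator $\boldsymbol\beta_g^*$ is (4) with $g_i^0$ in place of $\hat g_i$.

**Remark 1.** Robust aggregation of block estimates goes back to the median of means (Nemirovsky and Yudin, 1983), and Minsker (2019) analyzed it through normal approximation. The first term of $\mathcal L$ is the loss of Geman and McClure (1987). It arises here for the following reason. Suppose a deviation has log-probability $-\kappa$ per period on one block. In the least favorable mixing process, it can persist over the whole sample at log-probability about $-\kappa/(1+D\kappa)$ per period. Inserting the Gaussian value $\kappa=u^2/(2\sigma^2)$ gives the loss.

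### 2.2. Clustering across multiple quantiles

Suppose (1) holds at fixed levels $\tau_1,\dots,\tau_K$, and that groups are defined by the stacked slopes in $\mathbb R^{Kp}$. We run the regressions in Stages 1, 3 and 4 separately at each level. All distances are computed between stacked vectors.

## 3. Asymptotic properties

Limits are taken as $N\to\infty$. The length $T$, the separation $\Delta$ and the laws of the units may depend on $N$. All other constants in the assumptions are fixed.

### 3.1. Single quantile

Let $v_{it}=y_{it}-\alpha_i^0-\boldsymbol x_{it}'\boldsymbol\beta^0_{g_i^0}$, $\boldsymbol z_{it}=(1,\boldsymbol x_{it}')'$ and $\psi_\tau(u)=\tau-I(u<0)$. For a stationary process, $\beta^{\rm mix}(j)$ is the total variation distance between the joint law of the observations at times $t\le0$ and $t\ge j$ and the product of these two laws.

**Assumption 1.**

(a) Each group has at least $\pi_0N$ units, where $0<\pi_0<1/G$.

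(b) $\|\boldsymbol\beta_g^0-\boldsymbol\beta_{g'}^0\|\ge\Delta>0$ for $g\ne g'$.

(c) $\|\boldsymbol x_{it}\|\le M$ almost surely.

(d) The units are independent. Each is a stationary process with $\beta^{\rm mix}(j)\le C_1a^j$ for all $j\ge1$, where $C_1>0$ and $a\in(0,1)$.

**Assumption 2.**

(a) The conditional density $f_i(\cdot\mid\boldsymbol x)$ of $v_{it}$ is bounded by $\bar f$ and is Lipschitz with constant $\bar f$.

(b) $\boldsymbol J_i=E[f_i(0\mid\boldsymbol x_{it})\boldsymbol z_{it}\boldsymbol z_{it}']$ has smallest eigenvalue at least $c_J>0$.

(c) The long-run covariance matrix $\boldsymbol\Sigma_i$ of the last $p$ coordinates of $\boldsymbol J_i^{-1}\boldsymbol z_{it}\psi_\tau(v_{it})$ has largest eigenvalue at most $\sigma^2$.

Assumption 1 corresponds to Assumption 1(a)–(d) of ZWZ. Assumptions 2(a)–(b) are the usual conditions for asymptotic normality of a quantile regression estimator. They are stronger than the identification condition in Theorem 1 of ZWZ, to which we return in Proposition 1. Given the other conditions, Assumption 2(c) always holds for some $\sigma$.

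Let $\mathcal P_N$ be the class of laws satisfying (1) and Assumptions 1–2. Define
$$s=\frac{2\sigma^2}{\Delta^2},\qquad\varphi(\theta)=\frac{\theta^2}{s+D\theta^2},\qquad\frac2\Psi=\min_{0\le\theta\le1}\{\varphi(\theta)+\varphi(1-\theta)\}.\tag{5}$$
Section A.1 shows that
$$\Psi=\begin{cases}4s+D,&3D\le4s,\\[1ex]\dfrac{4D}{3-\sqrt{1+4s/D}},&3D\ge4s.\end{cases}\tag{6}$$

**Theorem 1.** *For each $\eta\in(0,1)$ there is an $\varepsilon_0>0$, depending only on $\eta$ and $p$, with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$ and suppose that*
$$T\ge(1+\eta)\,\Psi\log N.$$
*Then, uniformly over $\mathcal P_N$ and after relabeling the groups:*

*(i) $\max_g\|\hat{\boldsymbol\beta}_g-\boldsymbol\beta_g^0\|\xrightarrow{p}0$;*

*(ii) $\Pr(\hat g_i=g_i^0\text{ for all }i)\to1$;*

*(iii) $\Pr(\hat{\boldsymbol\beta}_g=\boldsymbol\beta_g^*\text{ for all }g)\to1$.*

Part (iii) is an exact equality and needs no upper bound on $T$. By (ii), it also holds if (4) is replaced by any other estimator designed for known groups. Limit theorems for such estimators therefore carry over under their own conditions.

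For the converse we use the following *Laplace design*. The covariate is uniform on $\{\pm M/\sqrt p\}^p$. The error is independent of it, with density
$$f(v)=\tau(1-\tau)\,\omega\,e^{-\omega\rho_\tau(v)},\qquad\omega^2=\frac{p}{\tau(1-\tau)M^2\sigma^2}.\tag{7}$$
If the observations are pairwise independent over time, then $\boldsymbol\Sigma_i=\sigma^2I_p$. We say that the class *admits* this design if $\bar f\ge f(0)\max(1,\omega)$ and $c_J\le f(0)\min(1,M^2/p)$.

**Theorem 2.** *Suppose that $\Delta$ is bounded and that the class admits the Laplace design. If $T\le(1-\eta)\Psi\log N$ for a fixed $\eta\in(0,1)$, then*
$$\sup_{\hat{\boldsymbol\gamma}}\ \inf_{P\in\mathcal P_N}P(\hat{\boldsymbol\gamma}\simeq\boldsymbol\gamma^0)\to0,$$
*where the supremum is over all estimators. This remains true if the slopes, the fixed effects and the process law of each group are known, and the observations are pairwise independent over time.*

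The two extreme regimes follow directly from (6).

**Corollary 1.** *Suppose that $\Delta$ is bounded and that the class admits the Laplace design. The threshold of Theorems 1 and 2 is asymptotic to*

*(i) $2\log N\,\log_2(\log N)/\log(1/a)$ if $\Delta^2\log\log N\to\infty$, and in particular for fixed $\Delta$;*

*(ii) $8\sigma^2\Delta^{-2}\log N$ if $\Delta^2\log\log N\to0$.*

**Remark 2.** The two branches of (6) correspond to different kinds of ambiguous unit. If $3D\le4s$, the minimum in (5) is at $\theta=1/2$, and the hardest unit appears to have the midpoint slope throughout the sample. If $3D>4s$, the hardest unit leans toward one group for half the sample and toward the other for the rest. At the transition $\Psi=4D$, while the two formulas of Corollary 1 would give $2D$ and $3D$.

We now turn to the original estimator. Let $\mathcal A$ and $\Theta$ be fixed compact sets containing the true intercepts and slopes. ZWZ compute Stage 1 over $\mathcal A\times\Theta$. They then minimize $\sum_{i,t}\rho_\tau(y_{it}-\tilde\alpha_i-\boldsymbol x_{it}'\boldsymbol\beta_{g_i})$ over slopes in $\Theta$ and all assignments. Put $K_i(\mathbf u)=E\{\rho_\tau(v_{it}-\boldsymbol z_{it}'\mathbf u)-\rho_\tau(v_{it})\}$. Their Assumption 1(e) says that for every $\kappa>0$ there is a constant $c_\kappa>0$ such that
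$$K_i(\mathbf u)\ge c_\kappa\quad\text{for all }i\text{ and all }\|\mathbf u\|=\kappa.\tag{8}$$

**Proposition 1.** *Suppose that (1), Assumption 1 and (8) hold with $\Delta$ fixed. The ZWZ slope estimator is consistent, up to relabeling, whenever $T\to\infty$. There is a constant $C$ such that, if $T\ge C\log N\log\log N$, then with probability tending to one the estimator recovers all memberships and its slopes solve the oracle problem over $\Theta$.*

By Theorem 2, the order $\log N\log\log N$ cannot be reduced in general.

### 3.2. Multiple quantiles

**Theorem 3.** *Suppose that (1) and Assumptions 2(a)–(b) hold at each of $\tau_1,\dots,\tau_K$. Suppose also that Assumptions 1 and 2(c) hold with the slopes and the vectors in 2(c) stacked over the levels. Then Theorem 1 holds for the procedure of Section 2.2, with $\varepsilon_0$ depending only on $\eta$ and $Kp$.*

We do not claim a matching lower bound for $K>1$.

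## 4. Some computational issues

At one quantile level, the procedure solves $N(n+1)$ unit-level linear programs and $G$ pooled ones. Stage 2 takes $O(GN^2)$ distance evaluations. There is no search over partitions and no choice of starting values.

Conservative values of $a$ and $\sigma$ may be used. The true law then belongs to a larger class, and Theorem 1 applies with the corresponding $\Psi$. For fixed $\Delta$, overstating $\sigma$ by a constant factor does not change the threshold to first order.

## 5. Discussion

Theorem 2 is a minimax statement, and its least favorable processes depend on $N$. Narrower classes, such as serially independent panels, can need fewer periods. Since $\log\log N$ grows slowly, (6) describes what the mixing assumption can guarantee asymptotically. We have not studied its accuracy in finite samples.

Two questions remain open here: the best constant for the ZWZ estimator, and whether (6) can be attained in all regimes without knowing $a$ and $\sigma$.

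## Appendix A. Technical proofs

Notation introduced within a proof is local to that proof.

### A.1. The formula for Ψ

Put $v=s-D\theta(1-\theta)\in[s-D/4,s]$. Direct calculation gives
$$\varphi(\theta)+\varphi(1-\theta)=\frac1D\Big(1+\frac{v^2-2sv}{v^2+sD}\Big).$$
The derivative in $v$ has the sign of $v^2+Dv-sD$. One root of this quadratic is below $-D$. The other is $v_+=(\sqrt{D^2+4sD}-D)/2\in(0,s)$. The minimum is therefore at $\max(v_+,s-D/4)$.

We have $v_+\ge s-D/4$ exactly when $3D\ge4s$. The value at $v_+$ is $(1-v_+/D)/D$, and the value at $s-D/4$ is $2/(4s+D)$. This proves (6). Since $\varphi(1/2)\le2/\Psi\le\varphi(1)$, we also have
$$2(s+D)\le\Psi\le8(s+D).\tag{A.1}$$

### A.2. Two lemmas for the upper bound

The first lemma refines the dyadic deletion of Merlevède et al. (2009). The gaps are placed at random according to the rarity of the events, and these weights are updated as the scale grows.

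**Lemma 1.** *Let $E_1,\dots,E_n$ be events with $\Pr(E_k)\le e^{-x_k}$, where $x_k\ge0$. Let $b\ge1$ and $\Lambda>0$. Suppose that*
$$\Pr(A\cap A')\le\Pr(A)\Pr(A')+e^{-b-\Lambda g}$$
*for all $i$, all integers $g\ge0$, all $A\in\sigma(E_k:k\le i)$ and all $A'\in\sigma(E_k:k>i+g)$. Then for $h\ge2$ and every integer $Q\ge4$,*
$$\Pr\Big(\bigcap_kE_k\Big)\le2^n\exp\Big[-\min\Big\{h,\sum_k\frac{x_k}{1+d^*x_k}\Big\}\Big],\qquad d^*=\Big(1+\frac3{\sqrt Q}\Big)\Big(\frac Qb+\frac{\log_2h+4Q}\Lambda\Big).$$

**Proof.** For an interval $J$ of indices, put
$$H(J)=(|J|-1)\log2-\log\Pr\Big(\bigcap_{k\in J}E_k\Big),\qquad H(\emptyset)=0.$$
This function is nonnegative and increasing in $J$. If $J$ contains disjoint intervals $J_1,J_2$ with at least $g$ indices between them, the hypothesis gives
$$H(J)\ge\min\{H(J_1)+H(J_2),\ b+\Lambda g\}.\tag{A.2}$$
For weights $y_k\ge0$, write $y(J)=\sum_{k\in J}y_k$. Say that $\mathcal S(y,B)$ holds if $H(J)\ge\min\{y(J),B\}$ for every interval $J$. Induction on $|J|$, using (A.2) with $g=0$, gives $\mathcal S(x,b)$.

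Put $r=\lceil Q^{-1}\log_2h\rceil+2$ and $\delta=1/b+(r+1)/\Lambda$. We claim that, if $B\ge b$ and $\delta y_k\le1/2$ for all $k$, then
$$\mathcal S(y,B)\ \Longrightarrow\ \mathcal S(y',2^{r-2}B),\qquad y_k'=y_k-\delta y_k^2.\tag{A.3}$$
It suffices to show $H(J)\ge y'(J)$ when $y(J)\le2^rB$. Indeed, $y_k\le B/2$, so any heavier interval contains a subinterval with weight in $[2^{r-1}B,2^rB]$, and $y'\ge y/2$.

*Random deletion.* Lay half-open segments of lengths $y_k$, $k\in J$, end to end on the real line. Place marks at $U+iB$, $i\in\mathbb Z$, with $U$ uniform on $[0,2^rB)$. The level of mark $i$ is the largest $l\le r$ such that $2^{l-1}$ divides $i$. When a mark of level $l$ falls in segment $k$, delete the indices $k,\dots,k+g_l-1$, where $g_l=\lceil2^lB/\Lambda\rceil$. Call an index *kept* if it has positive weight and is not deleted.

For $0\le l<r$, consecutive marks of level above $l$ are $2^lB$ apart. Consider the kept indices between two such marks. We show by induction on $l$ that the smallest interval containing them has $H$ at least their total weight.

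For $l=0$ this follows from $\mathcal S(y,B)$. For $l\ge1$, the midpoint is a mark of level $l$. If one half contains no kept index, there is nothing to prove. Otherwise at least $g_l$ indices separate the kept indices of the two halves. Their total weight is at most $2^lB\le\Lambda g_l$, so (A.2) completes the induction.

Since $y(J)\le\Lambda g_r$, we can also merge across all marks of level $r$. Hence, for every value of $U$, $H(J)$ is at least the total kept weight.

The expected number of level-$l$ marks in segment $k$ is $\iota_ly_k$, where $\iota_l=1/(2^lB)$ for $l<r$ and $\iota_r=2/(2^rB)$. Set $y_k=0$ outside $J$. By the Cauchy–Schwarz inequality, the expected deleted weight is at most
$$\sum_l\iota_l\sum_{j=0}^{g_l-1}\sum_ky_ky_{k+j}\le\sum_l\iota_lg_l\sum_ky_k^2\le\Big(\frac1B+\frac{r+1}\Lambda\Big)\sum_ky_k^2.$$
This proves (A.3).

*Iteration.* Start from $y_k=x_k/(1+\delta\sqrt Q\,x_k)$ and $B=b$. Then $\mathcal S(y,b)$ holds and $\delta y_k\le Q^{-1/2}\le1/2$. Each use of (A.3) lowers the weights. For positive $y_k$, it raises $1/y_k$ by
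$$\frac{\delta}{1-\delta y_k}\le(1+2Q^{-1/2})\delta.$$
After $Q$ uses, the cap is $2^{Q(r-2)}b\ge h$, and
$$1/y_k\le1/x_k+(1+3Q^{-1/2})Q\delta\le1/x_k+d^*.$$
Taking $J=\{1,\dots,n\}$ finishes the proof. ∎

**Lemma 2.** *Let $(\tilde\alpha,\tilde{\boldsymbol\beta})$ be the quantile regression estimator from $m$ consecutive periods of one unit, with true value $(\alpha^0,\boldsymbol\beta^0)$. Under Assumptions 1(c)–(d) and 2, its error is $O_p(m^{-1/2})$ uniformly. Moreover, for every $x>0$,*
$$\limsup_{m\to\infty}\ \sup\Pr\big(m\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^0\|^2\ge2\sigma^2x\big)\le\Pr(\chi_p^2\ge2x),$$
*where the supremum is over all admissible laws.*

**Proof.** The argument is standard, and we include it to verify uniformity. Take any sequence of admissible laws with $m\to\infty$. Pass to a subsequence along which $\boldsymbol J_i\to\boldsymbol J$ and the long-run covariance of $\boldsymbol z_t\psi_\tau(v_t)$ tends to some $\boldsymbol\Omega$. The identity of Knight (1998) gives
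$$\sum_t\{\rho_\tau(v_t-\boldsymbol z_t'\mathbf u/\sqrt m)-\rho_\tau(v_t)\}=-\mathbf u'\boldsymbol S_m+\sum_tR_t,$$
where
$$\boldsymbol S_m=m^{-1/2}\sum_t\boldsymbol z_t\psi_\tau(v_t),\qquad R_t=\int_0^{\boldsymbol z_t'\mathbf u/\sqrt m}\{I(v_t\le w)-I(v_t\le0)\}\,dw.$$

Fix $\mathbf u$. Assumption 2(a) gives $E\sum_tR_t\to\mathbf u'\boldsymbol J\mathbf u/2$. Both $|R_t|$ and $\Pr(R_t\ne0)$ are $O(m^{-1/2})$. Thus $|\mathrm{cov}(R_t,R_{t+j})|\le Cm^{-1}\min(m^{-1/2},a^j)$, and $\mathrm{var}(\sum_tR_t)\to0$.

Split $\boldsymbol S_m$ into alternating blocks of lengths $\lfloor m^{1/3}\rfloor$ and $\lfloor m^{1/6}\rfloor$. The short blocks and the final incomplete block contribute variance $o(1)$. The long blocks can be replaced by independent copies at total variation cost at most $mC_1a^{\lfloor m^{1/6}\rfloor}\to0$. Each is bounded by $O(m^{-1/6})$, and their covariances sum to $\boldsymbol\Omega+o(1)$. Lindeberg's theorem gives $\boldsymbol S_m\xrightarrow{d}N(\mathbf0,\boldsymbol\Omega)$.

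We now use the convexity lemma (Pollard, 1991; Hjort and Pollard, 1993). Suppose convex random functions equal $\mathbf u'\boldsymbol J\mathbf u/2-\mathbf u'\boldsymbol S_m+o_p(1)$ at each $\mathbf u$, with $\boldsymbol J$ positive definite and $\boldsymbol S_m=O_p(1)$. The lemma states that their minimizers equal $\boldsymbol J^{-1}\boldsymbol S_m+o_p(1)$.

It follows that the scaled error is tight, and that its slope part has a centered normal limit with covariance at most $\sigma^2I_p$. The portmanteau theorem completes the proof. ∎

### A.3. Proofs of Theorems 1 and 3

Write $h=\log N$ and $d=D/L$, and take $\varepsilon\le1/2$. By (A.1), $T\ge2(s+D)h$. Hence $L\to\infty$, $nL/T\to1$, $r_N/\Delta\to0$, and $d\le1$ for large $N$. All bounds below are uniform over $\mathcal P_N$.

*Step 1: the pilot centers.* Call unit $i$ accurate if $\|\tilde{\boldsymbol\beta}_i-\boldsymbol\beta^0_{g_i^0}\|\le r_N/2$. By Lemma 2 and Markov's inequality, fewer than $\pi_0N/2$ units are inaccurate with probability tending to one. Work on this event, with $\Delta>4r_N$.

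Suppose that the accurate units removed in earlier rounds of Stage 2 are exactly those of the groups already found. An accurate unit of any other group has more than $\pi_0N/2$ remaining neighbors. The selected unit has at least as many, so one of its remaining neighbors is accurate. That neighbor belongs to a new group $g$, and the new center is within $3r_N/2$ of $\boldsymbol\beta_g^0$. The round removes all accurate units of group $g$ and none of another group. By induction, after relabeling,
$$\max_g\|\bar{\boldsymbol\beta}_g-\boldsymbol\beta_g^0\|\le3r_N/2.\tag{A.4}$$

*Step 2: the loss at the true slope.* Put $S_i(\mathbf b)=L\sum_k\mathcal L(\|\tilde{\boldsymbol\beta}_{ik}-\mathbf b\|)$. We show that, for small $\varepsilon$ and large $N$,
$$\Pr\{S_i(\boldsymbol\beta^0_{g_i^0})\ge(1+\eta/2)h\}\le N^{-1-\eta/4}.\tag{A.5}$$
Let $\xi_k=L\|\tilde{\boldsymbol\beta}_{ik}-\boldsymbol\beta^0_{g_i^0}\|^2/(2\sigma^2)$ and $F(x)=x/(1+dx)$. The function $F$ is increasing, concave and 1-Lipschitz. The $k$th term $V_k$ of $S_i(\boldsymbol\beta^0_{g_i^0})$ is at most $F(\xi_k)$, and also at most $w=\min(1/d,4/\varepsilon)$.

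Put $\bar x=\lceil16/\varepsilon^2\rceil$ and $j_k=\lfloor\min(\xi_k,\bar x)\rfloor$. Since $F(\bar x)\ge w-w^2/\bar x\ge w-1$, we always have $F(j_k)\ge V_k-1$. The event in (A.5) is therefore covered by the events $\bigcap_k\{\xi_k\ge j_k\}$, taken over the deterministic profiles $(j_k)\in\{0,\dots,\bar x\}^n$ with
$$\sum_kF(j_k)\ge(1+\eta/2)h-n.$$

Fix such a profile. Chernoff's bound gives $\Pr(\chi_p^2\ge2x)\le\varepsilon^{-p/2}e^{-(1-\varepsilon)x}$. Each block has $L\{1-o(1)\}$ periods, and $j_k$ ranges over a fixed finite set. So Lemma 2 gives, for large $N$,
$$\Pr(\xi_k\ge j_k)\le e^{-x_k},\qquad x_k=\max\{0,(1-\varepsilon)j_k-c\},\qquad c=\log(2\varepsilon^{-p/2}).$$

Because of the unused periods between blocks, Lemma 1 applies with $\Lambda=\lambda L$ and $b=\lambda\sqrt L-\log C_1$. Use it with $2h$ in place of $h$ and $Q=\lceil\sqrt b\rceil$. Then $d^*=d+o(1)$. As $x_k\le\bar x$, for large $N$ we have
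$$\frac{x_k}{1+d^*x_k}\ge F(x_k)-1\ge(1-\varepsilon)F(j_k)-c-1.$$
Summing over profiles, the probability in (A.5) is at most
$$(2\bar x+2)^n\exp\{-(1-\varepsilon)(1+\eta/2)h+(c+2)n\}.$$
Here $n\sim\varepsilon h$, and $\varepsilon\{\log(2\bar x+2)+c+2\}\to0$ as $\varepsilon\to0$. This proves (A.5) for $\varepsilon\le\varepsilon_0(\eta,p)$.

*Step 3: classification.* If $u_1,u_2\ge0$ and $u_1+u_2\ge\Delta$, then (5) and monotonicity give
$$\mathcal L(u_1)+\mathcal L(u_2)\ge\min\{2/\Psi,\ 4h/T\}\ge2(1+\eta)h/T.$$
By the triangle inequality, for $g\ne g_i^0$,
$$S_i(\boldsymbol\beta_g^0)+S_i(\boldsymbol\beta^0_{g_i^0})\ge2\{1+\eta-o(1)\}h.$$
Combine this with (A.5) and a union bound. With probability tending to one,
$$S_i(\boldsymbol\beta_g^0)-S_i(\boldsymbol\beta^0_{g_i^0})\ge\{\eta-o(1)\}h\quad\text{for all }i\text{ and }g\ne g_i^0.$$

Below its cap, $\mathcal L'\le\sqrt{2\mathcal L}/\sigma$. Hence $\mathcal L$ is Lipschitz with constant $\sqrt{8h/T}/\sigma$. By (A.4), replacing the true centers by the pilots changes each $S_i$ by $O(h^{3/4})$. This proves (ii), and (iii) follows at once.

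*Step 4: consistency.* By (iii) it suffices to treat $\boldsymbol\beta_g^*$. Define
$$q_i(\mathbf u)=T^{-1}\sum_t\big\{\rho_\tau(v_{it}-\tilde\alpha_i+\alpha_i^0-\boldsymbol x_{it}'\mathbf u)-\rho_\tau(v_{it}-\tilde\alpha_i+\alpha_i^0)\big\}.$$
This function is convex, $M$-Lipschitz and zero at the origin. By Lemma 2, Chebyshev's inequality and boundedness, $E|q_i(\mathbf u)-K_i(0,\mathbf u)|\to0$ for each $\mathbf u$, uniformly in $i$. A finite net then shows that the group average of $q_i-K_i(0,\cdot)$ is $o_p(1)$, uniformly on each sphere $\|\mathbf u\|=\kappa$.

For small $\kappa$, Assumption 2 gives $K_i(0,\mathbf u)\ge c_J\kappa^2/4$ on that sphere. By convexity, the minimizer $\boldsymbol\beta_g^*-\boldsymbol\beta_g^0$ of the group average of $q_i$ lies inside the sphere with probability tending to one. This proves (i).

For Theorem 3, the linear representation in Lemma 2 holds at each level, and its central limit argument applies to the stacked scores. Lemma 2 therefore holds with $\chi^2_{Kp}$. Steps 1–3 apply with $Kp$ in place of $p$, and Step 4 applies level by level. ∎

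### A.4. A least favorable process

We perturb an independent process by signed terms that vanish when any sufficiently long stretch of time is integrated out. Sums over disjoint objects with signed weights, and inductive proofs of their positivity, are familiar from lattice gases and the local lemma (Shearer, 1985; Scott and Sokal, 2005). Inequalities between measures are meant setwise.

**Lemma 3.** *Fix $\zeta,c\in(0,1)$, and let $m$ be large enough in terms of $\zeta,c,C_1,\lambda$. Put $\ell=\lceil\log^3m\rceil$ and $k=\lceil m/\ell\rceil$. Let $P$ be a law on $\mathbb R^{1+p}$. For $\nu=1,2$, let $\tilde R_\nu$ be a probability law with*
$$\tilde R_\nu\le e^{\kappa_\nu\ell}P^{\otimes\ell},\qquad c/\log m\le\kappa_\nu\le1/c.$$
*Then there is a stationary, pairwise independent process with marginal $P$ and $\beta^{\rm mix}(j)\le C_1e^{-\lambda j}$ for all $j\ge1$, whose law on $2k\ell$ consecutive periods is at least*
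$$\exp\Big\{-(1+\zeta)\,m\sum_{\nu=1}^2\frac{\kappa_\nu}{1+\kappa_\nu\lambda^{-1}\log_2m}\Big\}\ \tilde R_1^{\otimes k}\otimes\tilde R_2^{\otimes k}.$$

**Proof.** Densities and $L^1$ norms refer to the product measure with marginal $P$. Put
$$\epsilon=\zeta/5,\quad\lambda'=(1+4\epsilon)\lambda,\quad\bar m=k\ell,\quad h_0=\log^4m,\quad\delta=1/(8\bar m^2).$$

*Step 1: runs and their weights.* A *run* $I$ is an integer interval of length in $\{\ell,2\ell,\dots,\bar m\}$, together with a type $\nu\in\{1,2\}$. It is divided into cells of length $\ell$. Let $r_I$ be the product over its cells of a version of $d\tilde R_\nu/dP^{\otimes\ell}$ bounded by $e^{\kappa_\nu\ell}$.

For each type, suppressing $\nu$, define a continuous function $u$ by
$$u(x)=\frac1{(1+\epsilon)\kappa}\quad(x\le0),\qquad u'(x)=\min\Big\{\frac{u(x)}{20},\frac1{\lambda'}\Big\}\quad(x\ge0).$$
Derivatives are taken from the right. The function $u$ is convex and nondecreasing. On $[0,\infty)$ its derivative is bounded below by a positive constant, and
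$$u(0)+(x-x_0)/\lambda'\le u(x)\le u(0)+x/\lambda',\qquad x_0=O(1).\tag{A.6}$$
The function $\Phi(h)=h\,u\{\log_2(h/h_0)\}$ is strictly increasing and convex, because its derivative is $u+u'/\log2$. Define
$$h_I=\Phi^{-1}(|I|),\qquad x_I=\log_2(h_I/h_0),\qquad w_I=e^{-h_I}r_I.$$
Since $h_I\le\bar m/u(0)=O(m)$, we have $u(x_I)=O(\log m)$.

Call $I$ *short* if $h_I\le h_0$, and *long* otherwise. For a long run put $b_I=h_Iu'(x_I)$. This is at least a constant times $\log^4m$. Let $g_I$ and $d_I$ be $(1+\epsilon)b_I$ and $\epsilon b_I$, each rounded up to a multiple of $\ell$.

The *windows* of $I$ are its subintervals of length $g_I$ at offsets $0,d_I,2d_I,\dots$. Their number is at most $|I|/d_I$, and hence at most a common bound $q=O(\log m)$. Every subinterval of $I$ of length $G_I=g_I+d_I$ contains a window, and
$$G_I\le(1+3\epsilon)b_I\le\min\{|I|/10,\ (1+3\epsilon)h_I/\lambda'\}.\tag{A.7}$$

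Let $E_W$ denote integration of the coordinates in $W$ against $P$. These operators are commuting projections. Set
$$\mu_I=\prod_{W\text{ a window of }I}(1-E_W)\,w_I\quad\text{for long }I,\qquad\mu_I=0\quad\text{for short }I.$$
For a long run, $E_W\mu_I=0$ for each of its windows. By (A.7) and $h_I>\log^4m$,
$$\|\mu_I\|_1\le2^qe^{-h_I}\le m^{-5}e^{-\lambda G_I}.\tag{A.8}$$

For a finite interval $V$, define
$$Z_V=\sum_{\mathcal F}\prod_{I\in\mathcal F}\mu_I,\qquad Y_V=\sum_{\mathcal F}\prod_{I\in\mathcal F}w_I.$$
Both sums run over all families of disjoint runs in $V$, including the empty family. Thus $Y_V\ge1$, and $Z_V$ integrates to one.

*Step 2: a pointwise bound.* We claim that every run satisfies
$$|\mu_I-w_I|\le\delta Y_I.\tag{A.9}$$
For a short run, $h_I=(1+\epsilon)\kappa|I|$. So $w_I\le e^{-\epsilon\kappa\ell}\le\delta$, as required.

For a long run, $\mu_I-w_I$ is a sum of fewer than $2^q$ terms $\pm e^{-h_I}r_{J_1}\cdots r_{J_j}$. Here $J_1,\dots,J_j$, with $j\ge0$, are the components left after removing a nonempty union of windows. They are runs of the same type as $I$, and
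$$\sum_i|J_i|\le|I|-\max(j-1,1)\,g_I.\tag{A.10}$$

Put $h_1=\log(2^q/\delta)=O(\log m)$ and $H=h_I-h_1>0$. Suppose that $\sum_ih_{J_i}>H$, so that $j\ge1$. Jensen's inequality, followed by the convexity of $u$ and then of $\Phi$, gives
$$\begin{aligned}\sum_i|J_i|&\ge j\,\Phi(H/j)=H\,u\{\log_2(H/h_0)-\log_2j\}\\&\ge\Phi(H)-b_I\log_2j\\&\ge|I|-O(\log^2m)-(j-1)b_I.\end{aligned}$$
The last line uses $\Phi'(h_I)=O(\log m)$ and $\log_2j\le j-1$. This contradicts (A.10), because $g_I-b_I\ge\epsilon b_I\gg\log^2m$.

Hence $\sum_ih_{J_i}\le h_I-h_1$. Each term is then at most $e^{-h_1}\prod_iw_{J_i}\le e^{-h_1}Y_I$ in absolute value, and (A.9) follows.

*Step 3: positivity.* Write $Z_t=Z_{\{1,\dots,t\}}$, $Z_0=1$ and $\vartheta=1-1/(2\bar m)$, so that $\vartheta^{\bar m}\ge1/2$. We show by induction on $t$ that
$$Z_t\ge\vartheta^{\,t-t'}Z_{t'}Y_{(t',t]}\qquad(0\le t'\le t).\tag{A.11}$$
The case $t'=0$ gives $Z_t>0$, and the case $t'=t$ is trivial. Define
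$$A_t=Z_{t-1}+\sum_Iw_IZ_{t-|I|},$$
where the sum is over runs in $\{1,\dots,t\}$ that end at $t$. There are at most $2\bar m$ of them. Replacing $w_I$ by $\mu_I$ in this expression gives $Z_t$.

Fix $t'<t$. Drop the runs not contained in $(t',t]$ and apply the induction hypothesis to the other terms. This gives
$$A_t\ge\vartheta^{\,t-1-t'}Z_{t'}Y_{(t',t]}.$$
Taking $t'=t-|I|$ and using (A.9) yields $|\mu_I-w_I|Z_{t-|I|}\le2\delta A_t$. Therefore $Z_t\ge(1-4\bar m\delta)A_t=\vartheta A_t$, which proves (A.11).

Thus each $Z_V$ is a probability density. Consider its marginal on a fixed interval. Any family containing a run that misses this interval integrates to zero. The marginal therefore does not depend on $V$ once $V$ extends $\bar m$ periods beyond both ends. These marginals are consistent and translation invariant, so they define a stationary process.

By (A.7), each long run has a window that avoids any two given periods. Only the empty family contributes to the joint law of those periods, which is therefore $P\otimes P$.

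*Step 4: mixing.* Fix $j\ge1$. Let $\Gamma=\{1,\dots,j-1\}$ and $V=[-t,t]$, with $t$ large. Put $F_-=E_\Gamma Z_{[-t,j-1]}$ and $F_+=E_\Gamma Z_{[1,t]}$. These are probability densities on $[-t,0]$ and $[j,t]$.

Expand $E_\Gamma Z_V$ and $F_-F_+$ over families. Families with a run inside $\Gamma$ contribute zero. The remaining terms agree, with two exceptions:

- $E_\Gamma Z_V$ has terms in which one run $I$ contains both $0$ and $j$. They vanish unless $j\le G_I$.
- $F_-F_+$ has terms in which a run $I\ni0$ and a run $J\ni j$ overlap inside $\Gamma$. Then $|I\cap\Gamma|+|J\cap\Gamma|\ge j$, so they vanish unless $j\le G_I+G_J$.

Fix the exceptional run or pair. The sums over the other runs are densities $Z$ on the intervals to its left and right. By Step 3 these have $L^1$ norm one. At most $2\bar m^2$ runs contain a given period, so (A.8) gives
$$\|E_\Gamma Z_V-F_-F_+\|_1\le(2\bar m^2m^{-5}+4\bar m^4m^{-10})\,e^{-\lambda j}.$$
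A law within a given total variation distance of some product law is within three times that distance of the product of its own marginals. Letting $t\to\infty$ gives $\beta^{\rm mix}(j)\le C_1e^{-\lambda j}$ for all $j$, once $m$ is large.

*Step 5: domination.* Let $I_1=[1,\bar m]$ have type 1 and $I_2=[\bar m+1,2\bar m]$ have type 2. For $V=[1-\bar m,3\bar m]$, (A.11) gives
$$Z_V\ge Y_V/16\ge e^{-h_{I_1}-h_{I_2}}\,r_{I_1}r_{I_2}/16.$$
For either run, $h_I=\bar m/u(x_I)$ is at least a constant times $m/\log m$. Hence $x_I\ge\log_2m-O(\log\log m)$, and (A.6) gives
$$h_{I_\nu}\le\{1+4\epsilon+o(1)\}\frac{m}{1/\kappa_\nu+\lambda^{-1}\log_2m}.$$
The right side diverges and $\zeta=5\epsilon$, so the factor $1/16$ is absorbed. ∎

### A.5. Proof of Theorem 2

An estimator can ignore observations, so we may take $T=\lfloor(1-\eta)\Psi\log N\rfloor$. Put $m=\lceil T/2\rceil$. Fix $\zeta\in(0,1)$ with $(1+\zeta)^2(1-\eta)<1-\eta/2$.

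*Step 1: one-period laws.* Let $P_{\mathbf b}$ be the law of $(y,\boldsymbol x)$ in the Laplace design with slope $\mathbf b$ and intercept zero. Since $f\le f(0)$, we have $E\{\rho_\tau(v+w)-\rho_\tau(v)\}\le f(0)w^2/2$ for all $w$. Under $P_{\mathbf b'}$, (7) then gives
$$E\log\frac{dP_{\mathbf b'}}{dP_{\mathbf b}}\le\frac{\|\mathbf b-\mathbf b'\|^2}{2\sigma^2},\qquad\Big|\log\frac{dP_{\mathbf b'}}{dP_{\mathbf b}}\Big|\le\omega M\|\mathbf b-\mathbf b'\|.\tag{A.12}$$
Take $\boldsymbol\beta_g^0=(g-1)\Delta\mathbf e$ for a unit vector $\mathbf e$, and write $P_g=P_{\boldsymbol\beta_g^0}$. Let $\theta$ attain the minimum in (5), and put
$$R_1=P_{\theta\Delta\mathbf e},\quad R_2=P_{(1-\theta)\Delta\mathbf e},\quad\kappa_1=\frac{\theta^2}s+\frac\zeta\Psi,\quad\kappa_2=\frac{(1-\theta)^2}s+\frac\zeta\Psi.$$

*Step 2: truncation.* We distinguish two cases.

- **Case A:** $s\le D/\zeta$. Take $\ell=\lceil\log^3m\rceil$. By (A.1), $\Psi=O(\log m)$. Also $s$ is bounded below, because $\Delta$ is bounded.
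- **Case B:** $s>D/\zeta$. Take $\ell=m$. By (A.1), $\Psi=O(s)$.

In both cases $\ell/\Psi\to\infty$ and $\Psi^2/(s\ell)\to0$. Consider the event
$$\frac{dR_1^{\otimes\ell}}{dP_1^{\otimes\ell}}\le\tfrac12e^{\kappa_1\ell},\qquad\frac{dR_1^{\otimes\ell}}{dP_2^{\otimes\ell}}\le\tfrac12e^{\kappa_2\ell}.$$
By (A.12) and Chebyshev's inequality, its $R_1^{\otimes\ell}$-probability is $1-O\{\Psi^2/(s\ell)\}$, which is at least $1/2$ for large $N$. Let $\tilde R_1$ be $R_1^{\otimes\ell}$ conditioned on this event. Define $\tilde R_2$ from $R_2$ in the same way, with $\kappa_1$ and $\kappa_2$ exchanged. Then
$$\tilde R_\nu\le e^{\kappa_\nu\ell}P_1^{\otimes\ell},\qquad\tilde R_\nu\le e^{\kappa_{3-\nu}\ell}P_2^{\otimes\ell},\qquad\nu=1,2.\tag{A.13}$$

*Step 3: overlap of the two groups.* In Case A, the $\kappa_\nu$ lie in $[c/\log m,1/c]$ for a fixed $c$. Apply Lemma 3 once with $P=P_1$ and once with $P=P_2$. The two process laws dominate the same multiple of $\tilde R_1^{\otimes k}\otimes\tilde R_2^{\otimes k}$. For large $N$ we have $\lambda^{-1}\log_2m\ge D$, and
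$$\sum_\nu\frac{\kappa_\nu}{1+D\kappa_\nu}\le\varphi(\theta)+\varphi(1-\theta)+\frac{2\zeta}\Psi=\frac{2(1+\zeta)}\Psi.$$

In Case B, use serially independent processes. By (A.13), both laws dominate $e^{-m(\kappa_1+\kappa_2)}\tilde R_1\otimes\tilde R_2$. Since $D<\zeta s$, we have $x^2/s\le(1+\zeta)\varphi(x)$ on $[0,1]$. Hence $\kappa_1+\kappa_2\le2(1+\zeta)^2/\Psi$.

In either case, let $\mathbb Q_1$ and $\mathbb Q_2$ be the laws of the first $T$ observations of the two processes. For large $N$,
$$\int\min(d\mathbb Q_1,d\mathbb Q_2)\ge\exp\{-2(1+\zeta)^2m/\Psi\}\ge N^{-1+\eta/2}.\tag{A.14}$$
Both processes satisfy the mixing bound and have the Laplace marginals. They are pairwise independent, so $\boldsymbol\Sigma_i=\sigma^2I_p$. For each group $g\ge3$, use independent draws from $P_g$.

*Step 4: exact recovery fails.* Place $\lceil\pi_0N\rceil$ known units in each group. The number $N'$ of remaining units is of order $N$. Give them independent uniform labels in $\{1,2\}$. Every resulting panel law belongs to $\mathcal P_N$, and recovering the partition reveals all $N'$ labels.

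The pairs of label and data are independent across units. By (A.14), the probability of guessing all labels, averaged over the labels, is at most
$$\big(1-\tfrac12N^{-1+\eta/2}\big)^{N'}\to0.$$
The infimum over $\mathcal P_N$ is no larger than this average. Only the labels were unknown in this argument, which gives the last assertion of the theorem. ∎

### A.6. Proof of Proposition 1

We follow the k-means argument of Bonhomme and Manresa (2015) and ZWZ, with a sharper tail bound. Corollary 12 of Merlevède et al. (2009) implies the following. Let $X_t$ be centered and bounded by a constant, with strong mixing coefficients at most $e^{-2c'j}$. Then there is a $C'$, depending only on these constants, such that for large $T$ and all $x\ge0$,
$$\Pr\Big(\Big|\sum_{t\le T}X_t\Big|\ge x\Big)\le2\exp\Big\{-\frac{x^2}{C'(T\log T+x)}\Big\}.$$
This applies here because the strong mixing coefficients are at most $\min(1/4,C_1a^j)$.

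Let $\hat K_i$ be the sample version of $K_i$. Let $U_i=\sup|\hat K_i-K_i|$, taken over $(\mathcal A-\mathcal A)\times(\Theta-\Theta)$. On this set both functions are $(1+M)$-Lipschitz and bounded by a constant $R$. A finite net gives $\Pr(U_i>\zeta)\le e^{-cT/\log T}$ for each fixed $\zeta>0$ and large $T$, with $c=c(\zeta)>0$.

By convexity, (8) extends to $\|\mathbf u\|\ge\kappa$. The value of $K_i$ at the Stage 1 error is at most $U_i$, so $U_i<c_\kappa$ implies $|\tilde\alpha_i-\alpha_i^0|<\kappa$. Call unit $i$ *regular* if $U_i+|\tilde\alpha_i-\alpha_i^0|\le\zeta$. After reducing $c$, each unit is irregular with probability at most $e^{-cT/\log T}$.

The ZWZ estimator minimizes $N^{-1}\sum_iq_i(\boldsymbol\beta_{g_i})$, where
$$q_i(\mathbf b)=\hat K_i(\tilde\alpha_i-\alpha_i^0,\ \mathbf b-\boldsymbol\beta^0_{g_i^0}).$$
For a regular unit, $q_i(\mathbf b)$ is within $\zeta$ of $K_i(0,\mathbf b-\boldsymbol\beta^0_{g_i^0})$.

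Fix $0<r<\Delta/2$ with $Mr<c_{\Delta/2}/2$. If $T\to\infty$, Markov's inequality shows that at most $\zeta N$ units are irregular with probability tending to one. On this event, the objective at the truth is at most $\zeta(1+R)$. If some true slope had no fitted slope within distance $r$, the fitted objective would be at least $(\pi_0-\zeta)c_r-\zeta(1+R)$. This is impossible for small $\zeta$. Each of the $G$ disjoint balls of radius $r$ around the true slopes therefore contains exactly one fitted slope. As $r$ can be arbitrarily small, this proves consistency.

A regular unit has $q_i\le Mr+\zeta$ at the fitted slope of its own group. At every other fitted slope it has $q_i\ge c_{\Delta/2}-\zeta$. It is therefore classified correctly once $4\zeta<c_{\Delta/2}$.

All units are regular with probability at least $1-Ne^{-cT/\log T}$. This tends to one if $T\ge C\log N\log\log N$ with $C>1/c$. When all memberships are correct, the fitted slopes minimize the oracle objective. ∎
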